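# Only the Optimum Mixes! Sampling with Expectation Constraints through Monotone Primal-Dual Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

In sampling under expectation constraints, one seeks the distribution closest in relative entropy to a reference $\pi$ among those satisfying $m$ moment conditions. The solution is an exponential tilt of $\pi$ with an unknown multiplier. Existing polynomial-time guarantees need every tilt met along the way to be easy to sample. We determine what is possible when *only the solution* is known to satisfy a Poincaré inequality. If the constraints have norm at most one and the optimal multiplier has norm at most $\Lambda$, the query complexity is $(1+\Lambda/m)^{\Theta(m)}$, up to a polynomial in the other parameters. In particular, it is polynomial for every fixed $m$, whereas perturbation arguments give $e^{O(\Lambda)}$. Our algorithm composes primal-dual stages that do almost no harm even when their Markov chains fail to mix. The lower bound holds even if all tilts between $\pi$ and the solution have a bounded Poincaré constant. For unbounded $m$, the problem is also NP-hard under randomized reductions for Ising models whose Glauber dynamics mixes rapidly at the solution. Finally, given a feasible start and no mixing assumption, the same algorithm finds an approximate local solution in polynomial time.

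## 1 Introduction

We study the problem of drawing samples from the solution $\mu^\star$ of

$$
\mathrm{Opt}:=\min_{\mu}\ \mathrm{KL}(\mu\|\pi)\quad\text{subject to}\quad \mathbb E_\mu[g]\le 0. \tag{P}
$$

Here $\pi\propto e^{-f}$ is a distribution on a space $\mathcal X$, and $g:\mathcal X\to\mathbb R^m$ collects $m$ constraints, normalized so that $\|g\|_2\le1$. The model covers Bayesian inference under statistical requirements [7]. Since an equality is a pair of inequalities, it also covers maximum-entropy modelling and maximum-likelihood fitting of exponential families.

The solution is a tilt $\pi_\lambda\propto\pi e^{-\langle\lambda,g\rangle}$ at an optimal multiplier $\lambda^\star$ [9]. If $\lambda^\star$ were given, a Poincaré inequality for $\mu^\star$ would suffice for efficient sampling. Algorithms must search for $\lambda^\star$, however, and their analyses assume rapid mixing throughout the search region. Transferring a Poincaré inequality from one tilt to all the others costs a factor $e^{O(\Lambda)}$, where $\Lambda$ bounds $\|\lambda^\star\|_2$ [17]. Because $g$ is normalized, $\Lambda$ typically grows with the size of the system. This leaves a basic question open: *is constrained sampling tractable whenever its solution is easy to sample?*

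### 1.1 Technical Challenges

Dual ascent estimates $\mathbb E_{\pi_\lambda}[g]$ by running a Markov chain. Away from $\lambda^\star$, the chain may be trapped, and the estimate may point in the wrong direction. The failure is also silent: a trapped chain can satisfy the constraints and look stationary while being far from $\mu^\star$ (Section 5.1).

Even an exhaustive search over multipliers therefore leaves the problem of choosing among the candidates. Their objective values involve entropies of high-dimensional distributions, which we cannot evaluate. The usual route through partition functions anneals across other distributions, about which we assume nothing.

### 1.2 Contributions

We show that the answer is governed by

$$
\mathcal H:=(1+\Lambda/m)^m .
$$

First, we give an algorithm whose cost is polynomial in $\mathcal H$, the relaxation time at $\mu^\star$, and the remaining parameters (Theorem 7.1). It requires no convexity of $f$ or $g$. Its building block is a primal-dual stage that turns one sampler into another. A stage can increase a merit function only slightly in expectation, whether or not its chains mix. A stage started near $\lambda^\star$ nearly minimizes that function. We compose stages over a coarse lattice of starting multipliers, and never need to identify the successful one.

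Second, we prove that $\mathcal H^{\Omega(1)}$ queries are necessary (Theorem 4.1), so the exponent is optimal up to a universal constant. We also show that no polynomial-time algorithm handles all $m$ for Ising models that mix rapidly at the solution, unless $\mathsf{NP}=\mathsf{RP}$ (Theorem 4.2).

Finally, from a feasible start, the same algorithm finds an approximately feasible and locally stationary distribution with polynomially many sampler steps, for every $m$ (Theorem 7.2). If the start is strictly feasible, the expected norm of the multiplier is bounded independently of the accuracy.

## 2 Related Work

**Constrained sampling.** Chamon, Karimi and Korba [7] introduced primal-dual Langevin Monte Carlo for (P), and theirs is the closest work to ours. They treat convex potentials, and analyze a double-loop variant when tilts with bounded multipliers satisfy a log-Sobolev inequality. A primal-dual method for diffusion models appears in [14]. Singh and Vishnoi [23] compute maximum-entropy distributions from a counting oracle that works for arbitrary weights.

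**Learning with Markov chains.** Stochastic maximum likelihood [24, 26] is dual ascent for (P). Domke [11] obtains polynomial guarantees by projecting onto a known convex set of rapidly mixing parameters. The analyses of the Wang–Landau algorithm in [10, 12, 18] assume uniform ergodicity or a proposal density bounded below. Restarting a chain from a fixed distribution, and using the decrease of relative entropy along it, goes back to contrastive divergence [16]. One stage of our algorithm is close to the short-run training of [22].

**Hardness.** Recovering a graphical model from its moments is hard in general [5, 21]. Those reductions start from the hardness of approximating partition functions, and do not promise that the model to be recovered mixes rapidly. Hiding a mode is a standard way to prove sampling lower bounds [13]. In our construction the hidden region must also be compatible with a Poincaré inequality.

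**Other related works.** Local notions of stationarity for samplers were developed in [2, 20]. In online learning, [3, 6] show that multipliers bound themselves, without knowledge of the Slater margin, when the primal player keeps competing with a strictly feasible strategy. Lemma 6.2 uses this mechanism, implemented by a fixed-share step [15].

## 3 Preliminaries

We write $\mu(g)=\mathbb E_\mu[g]$, $\|\cdot\|$ for the Euclidean or operator norm, and $[\cdot]_+$ for the coordinatewise positive part. The dual function $D(\lambda):=-\log\pi(e^{-\langle\lambda,g\rangle})$ is concave, with $\nabla D(\lambda)=\pi_\lambda(g)$ and $\nabla^2D(\lambda)=-\mathrm{Cov}_{\pi_\lambda}(g)$. The Lagrangian satisfies

$$
\mathcal L(\mu,\lambda):=\mathrm{KL}(\mu\|\pi)+\langle\lambda,\mu(g)\rangle=\mathrm{KL}(\mu\|\pi_\lambda)+D(\lambda). \tag{1}
$$

The algorithm can sample from an initial distribution $\nu_0$ with $\nu_0\le e^K\pi$. This distribution need not be feasible, and our bounds are polynomial in $K$.

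### 3.1 Baseline

**Assumption 3.1.** There is $\lambda^\star\ge0$ such that $\pi_{\lambda^\star}(g)\le0$ and $\langle\lambda^\star,\pi_{\lambda^\star}(g)\rangle=0$. We fix $\Lambda\ge\max\{1,\|\lambda^\star\|\}$.

By (1), $\mu^\star=\pi_{\lambda^\star}$ and $\mathrm{Opt}=D(\lambda^\star)=\max_{\lambda\ge0}D(\lambda)$. Slater's condition implies the assumption.

### 3.2 Local Samplers

For each $\lambda$ we can simulate a Markov kernel $P_\lambda$ that leaves $\pi_\lambda$ invariant. We say that it has relaxation time at most $s$ if $\chi^2(\nu P_\lambda\|\pi_\lambda)\le e^{-1/s}\chi^2(\nu\|\pi_\lambda)$ for all $\nu$.

**Assumption 3.2.** The relaxation time of $P_\lambda$ is at most $\tau e^{2\|\lambda-\lambda^\star\|}$.

**Remark 3.3.** For the samplers of Section 8, Assumption 3.2 follows from a Poincaré inequality at $\mu^\star$ alone. Indeed, the supremum and infimum of $d\pi_\lambda/d\pi_{\lambda'}$ have ratio at most $e^{2\|\lambda-\lambda'\|}$. The Poincaré constants of the two tilts differ by at most this factor [17].

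In a *smooth instance*, $\mathcal X=\mathbb R^d$, and $f$ and $\langle u,g\rangle$ have Hessians of norm at most $L$ for all unit vectors $u$. A *query* returns $f,g$ and their gradients at one point. The Poincaré constant of $\mu$ is the least $C_{\rm P}$ such that $\mathrm{Var}_\mu\psi\le C_{\rm P}\,\mu(\|\nabla\psi\|^2)$ for all smooth $\psi$. The log-Sobolev constant is defined in the same way with $\mathrm{Ent}_\mu(\psi^2)$ on the left.

## 4 On the Price of an Unknown Multiplier

One might hope that rapid mixing at $\mu^\star$, or along the whole annealing path from $\pi$ to $\mu^\star$, makes (P) polynomial. Neither does. Omitted proofs are in the appendices.

**Theorem 4.1 (Query lower bound).** There are universal constants $c,C>0$ such that the following holds for all $m\ge1$ and $\Lambda\ge C$. There is a family of smooth instances, sharing the same $g$ and $\nu_0$, with

$$
d\le\min\{m,\Lambda\}+1,\qquad L\le C\Lambda^{3/2},\qquad K\le6\Lambda,\qquad\|\lambda^\star\|\le\Lambda,
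$$

such that:

1. Every tilt $\pi_{\theta\lambda^\star}$, $\theta\in[0,1]$, has Poincaré constant at most $C$ and log-Sobolev constant at most $C\Lambda^3$.
2. Any randomized algorithm whose output is within total variation $1/2$ of $\mu^\star$ on every instance makes at least $c\,\mathcal H^{c}-1$ queries in expectation on some instance.

In the construction, the multiplier moves a Gaussian cloud around $\mathbb R^m$. At one secret location the cloud can spread along an extra coordinate, and this satisfies all the constraints. The next theorem encodes the secret in an explicit model.

**Theorem 4.2 (Computational lower bound).** There is a constant $C$ with the following property. Consider instances on $\{0,1\}^d$ in which:

- $f$ and the $m\le2d$ coordinates of $g$ are quadratic polynomials with rational coefficients of magnitude at most $d^C$;
- $\|\lambda^\star\|\le d^C$;
- Glauber dynamics has spectral gap at least $d^{-C}$ for both $\pi$ and $\mu^\star$.

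Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm samples within total variation $1/2$ of $\mu^\star$ on all such instances.

## 5 Lagrangian Framework

Fix $R\ge1$ and let $\mathcal B=\{\lambda\ge0:\|\lambda\|\le R\}$, with Euclidean projection $\Pi$. List the lattice $\sqrt m\,\mathbb Z_{\ge0}^m$ as $u_1=0,u_2,\dots$ in nondecreasing order of $\ell_1$ norm.

> **Algorithm 1: Restarted Primal-Dual Sampling**
>
> **Input:** stages $N$, rounds $n\ge3$, chain length $\ell$, radius $R$, share $p\in[0,1]$. Set $\gamma=(32n\log n)^{-1/2}$.
>
> **For** $k=1,\dots,N$:
>
> 1. Set $\bar\nu_k=(1-p)\nu_{k-1}+p\nu_0$ and $\lambda_{k,1}=\Pi(u_{N-k+1})$.
> 2. **For** $t=1,\dots,n$:
>    - **Primal decision:** draw a fresh $Y_{k,t}\sim\mu_{k,t}:=\bar\nu_kP_{\lambda_{k,t}}^{\ell}$.
>    - **Dual update:** $\lambda_{k,t+1}=\Pi(\lambda_{k,t}+\gamma g(Y_{k,t}))$.
> 3. Set $\nu_k=\frac1n\sum_{t=1}^n\mu_{k,t}$.

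The algorithm stores only multipliers. To sample from $\nu_k$, it samples recursively from $\bar\nu_k$, picks $t$ uniformly, and takes $\ell$ steps of $P_{\lambda_{k,t}}$. One sample thus costs at most $k\ell$ steps, and the whole run costs at most $N^2n\ell$. We drop the index $k$ when the stage is clear, and set

$$
\eta:=7R^2\sqrt{\log n/n},\qquad W:=K+2RN .
$$

### 5.1 Feasibility Certifies Nothing!

It is tempting to try many multipliers and keep one whose chain satisfies the optimality conditions. This fails on three states.

**Example 5.1.** Let $\pi$ be uniform on the path $1-2-3$, let $g=(0,1,-1)$, and impose the equality $\mu(g)=0$, so that multipliers range over $\mathbb R$. Then $\mu^\star=\pi$. For large $\lambda$, the Metropolis chain leaves state 1 with probability at most $e^{-\lambda}$ per step. After $\ell$ steps from that state, its law is within $\ell e^{-\lambda}$ of $\delta_1$. The distribution $\delta_1$ is feasible and almost invariant, yet its total variation distance from $\mu^\star$ is $2/3$.

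Preferring small multipliers does not help. Replacing $\pi$ by one of its tilts translates all multipliers in this example and leaves $\mu^\star$ unchanged.

### 5.2 Monotone Stages

We track the convex, nonnegative merit function

$$
\Psi(\mu):=\max_{\lambda\in\mathcal B}\mathcal L(\mu,\lambda)=\mathrm{KL}(\mu\|\pi)+R\,\|[\mu(g)]_+\| .
$$

The algorithm never evaluates it. If $R\ge\Lambda$, then (1) gives

$$
\Psi(\mu)\ge\mathrm{Opt}+\mathrm{KL}(\mu\|\mu^\star). \tag{2}
$$

Define the dissipation $\mathrm{Diss}(\nu,\lambda):=\mathrm{KL}(\nu\|\pi_\lambda)-\mathrm{KL}(\nu P_\lambda^\ell\|\pi_\lambda)$. It is nonnegative by data processing.

**Lemma 5.2.** Without any mixing assumption, every stage $k$ satisfies:

- (a) $\mathbb E\,\Psi(\nu_k)\le\mathbb E\big[\frac1n\sum_t\mathcal L(\mu_t,\lambda_t)\big]+\eta$;
- (b) $\mathcal L(\mu_t,\lambda_t)=\mathcal L(\bar\nu_k,\lambda_t)-\mathrm{Diss}(\bar\nu_k,\lambda_t)\le\Psi(\bar\nu_k)$ for every $t$;
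- (c) $\Psi(\bar\nu_k)\le W$, and $\bar\nu_k\le e^W\pi_\lambda$ for every $\lambda\in\mathcal B$.

Part (b) is the purpose of the restarts: on every interval of rounds, the primal player has nonpositive regret against $\bar\nu_k$. Together with (a) and convexity, it gives

$$
\mathbb E\,\Psi(\nu_k)\le(1-p)\,\mathbb E\,\Psi(\nu_{k-1})+p\Psi(\nu_0)+\eta. \tag{3}
$$

## 6 Self-Bounding Lemmas

The sampler is reliable only in a neighbourhood of $\lambda^\star$, and nothing in the algorithm confines the multipliers to it. The first lemma shows that they stay there once they start there.

**Lemma 6.1 (Self-bounding near the optimum).** Suppose that Assumptions 3.1 and 3.2 hold and that $R\ge\Lambda$. Consider a stage with $\|\lambda_1-\lambda^\star\|\le r$, and suppose that $\ell\ge\tau e^{2(r+1)}(W+2\log n)$. With probability at least $1-1/n$, for all $t\le n$,

$$
\|\lambda_t-\lambda^\star\|\le r+1\qquad\text{and}\qquad\mathrm{KL}(\mu_t\|\pi_{\lambda_t})\le n^{-2}.
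$$

The second lemma needs no mixing. Its bound does not depend on $R$, and the algorithm does not know the margin $\rho$.

**Lemma 6.2 (Self-bounding under strict feasibility).** Suppose that $\nu_0(g_i)\le-\rho<0$ for all $i$, that $p=1/N$, and that $\eta\le1/N$. For an independent uniform pair $(k,t)$,

$$
\mathbb E\|\lambda_{k,t}\|_1\le(2K+1)/\rho .
$$

## 7 General Guarantees

We start with global optimality. One stage reaches the optimum by Lemma 6.1, and the later stages preserve it by (3).

**Theorem 7.1.** Suppose that Assumptions 3.1 and 3.2 hold, and that

$$
R\ge\Lambda,\qquad N\ge\mathcal H^3,\qquad n\ge W^2,\qquad\ell\ge8\tau\mathcal H^3(W+2\log n).
$$

Then

$$
\mathbb E\,\mathrm{KL}(\nu_N\|\mu^\star)\le\mathcal H^3\big(2\eta+p(K+R)\big).
$$

In particular, with $p=0$ and $R=\Lambda$, error $\varepsilon$ is attained in $\tau\cdot\mathrm{poly}(\mathcal H,K,1/\varepsilon)$ sampler steps.

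When this budget is unaffordable, or $\mu^\star$ does not mix, the algorithm still satisfies local optimality conditions.

**Theorem 7.2.** Suppose that $\nu_0(g)\le0$, $p=1/N$, and $\eta\le1/N$. Let $(\nu,\lambda)=(\bar\nu_k,\lambda_{k,t})$ for an independent uniform pair $(k,t)$. For every $\ell$, and without Assumptions 3.1 and 3.2,

$$
\mathbb E\Big[\mathrm{Diss}(\nu,\lambda)+\langle\lambda,[-\nu(g)]_+\rangle\Big]\le\frac{2K+1}{N},
\qquad
\mathbb E\|[\nu(g)]_+\|\le\frac{K+1}{R}.
$$

The three quantities measure stationarity, complementary slackness and feasibility. All are at most $\varepsilon$ in expectation after $\ell\cdot\mathrm{poly}(K,1/\varepsilon)$ steps. For the Langevin semigroup, $\mathrm{Diss}$ is the time integral of the relative Fisher information studied in [2].

**Remark 7.3.** No parameter of the instance has to be known. Take $p=1/N$, $R=\sqrt N$, $n=N^5$ and $\ell=N^2$. Then $\eta\le1/N$ for all $N\ge2000$, as Theorem 7.2 requires. Theorem 7.1 gives error $\varepsilon$ once $N\ge\mathrm{poly}(\mathcal H,\tau,K,1/\varepsilon)$.

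## 8 Applications

It remains to supply samplers that satisfy Assumption 3.2.

### 8.1 Smooth Densities

We use the proximal sampler [19]. From $x$, it draws $y\sim\mathcal N(x,hI)$, and then draws the next point from the density proportional to $\pi_\lambda(\cdot)e^{-\|\cdot-y\|^2/(2h)}$. If $\pi_\lambda$ has Poincaré constant $C'$, each step divides the $\chi^2$ divergence by at least $(1+h/C')^2$ [8].

**Corollary 8.1.** Consider a smooth instance satisfying Assumption 3.1 in which $\mu^\star$ has Poincaré constant $C_{\rm P}$. One can produce a sample whose law has relative entropy at most $\varepsilon$ with respect to $\mu^\star$, using

$$
(1+\Lambda/m)^{O(m)}\cdot\mathrm{poly}(d,LC_{\rm P},K,1/\varepsilon)
$$

queries in expectation. By Theorem 4.1, the first factor is optimal up to the constant in its exponent.

### 8.2 Markov Random Fields

On $\{0,1\}^d$ we use Glauber dynamics, which resamples a uniformly chosen coordinate from its conditional law.

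**Corollary 8.2.** Suppose that Assumption 3.1 holds and that Glauber dynamics for $\mu^\star$ has spectral gap at least $1/\tau$. Then the same accuracy is attained with

$$
\tau\cdot\mathrm{poly}(\mathcal H,\ \max f-\min f,\ 1/\varepsilon)
$$

evaluations of $f$ and $g$.

For example, consider an exponential random graph model with a fixed number of subgraph statistics. Such models can have exponentially slow regions in their parameter space [4]. Given only the target statistics, we sample from the fitted model in polynomial time whenever that one model mixes rapidly and has polynomially bounded parameters.

**Remark 8.3.** We do not determine the best constant in the exponent, and the degrees of our polynomials are large. We assume bounded constraints, and the output is a sampler for $\mu^\star$ rather than an estimate of $\lambda^\star$.

## A Omitted Proofs from Section 4

We use standard facts about a density $e^{-V}$ with $\nabla^2V\succeq aI$ [1]. Its Poincaré constant is at most $1/a$, also after restriction to a convex set. A 1-Lipschitz function exceeds its mean by $u$ with probability at most $e^{-au^2/2}$. In dimension $m$, the mean squared distance from the minimizer of $V$ is at most $m/a$.

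**Lemma A.1.** Let $w(x,y)=\exp(-V(x)-y^2/2-b(y)B(x))$ on $\mathbb R^m\times\mathbb R$. Suppose that $\nabla^2V\succeq I$, that $B\ge0$, and that $b$ is nondecreasing and vanishes on $(-\infty,-1]$. The distribution proportional to $w$ has Poincaré constant at most $1000$.

*Proof.* On $\Omega=\{y\le-1\}$, $w$ is 1-strongly log-concave. After subtracting a constant from $\psi$, we therefore have $\int_\Omega\psi^2w\le\int_\Omega\|\nabla\psi\|^2w$.

For $-2\le z\le y$, we have $(y-1)^2-(z-1)^2\ge-9$, and hence

$$
w(x,y)\le e^{9/2}e^{-(y-z)}w(x,z).
$$

For $y_0\in[-2,-1]$ and $y\ge-1$, Cauchy–Schwarz gives

$$
\psi(x,y)^2\le2\psi(x,y_0)^2+4\int_{-2}^y(\partial_z\psi(x,z))^2e^{(y-z)/2}\,dz .
$$

Multiply by $w(x,y)$, integrate over $x$ and $y\ge-1$, and average over $y_0$. This yields

$$
\int_{\Omega^c}\psi^2w\le2e^{9/2}\int_\Omega\psi^2w+8e^{9/2}\int\|\nabla\psi\|^2w .
$$

The Poincaré constant is thus at most $1+10e^{9/2}<1000$. ∎

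**Proof of Theorem 4.1.** Until Step 5, assume that $\Lambda\ge C_1m$ for a sufficiently large universal constant $C_1$.

**Step 1: the instances.** Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Let $\varphi(x)=\zeta(2\|x\|)x$. Then $\|\varphi\|\le1$, and $\varphi(x)=x$ for $\|x\|\le1/2$. For unit $u$, the gradient and Hessian of $\langle u,\varphi\rangle$ are bounded by a universal constant $C_0\ge2$.

Fix a smooth, odd, nonincreasing $\sigma$ that equals 1 on $(-\infty,-1]$. Let $b=1-\sigma$, and define

$$
g(x,y)=\sigma(y)\varphi(x).
$$

Set

$$
\alpha=\frac1{6C_0},\quad A=\frac{\Lambda}{4\alpha},\quad r=\alpha\Big(\frac m\Lambda\Big)^{1/4}\le\frac\alpha4,\quad v=\frac{3\alpha}{\sqrt m}\mathbf 1,\quad Q=\Big[\frac{\alpha}{\sqrt m},\frac{2\alpha}{\sqrt m}\Big]^m .
$$

Let $S\subset Q$ be a maximal set with pairwise distances greater than $4r$. Balls of radius $4r$ around $S$ cover $Q$, and each has volume at most $(20r/\sqrt m)^m$. Therefore

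$$
|S|\ge(\alpha/(20r))^m\ge(\Lambda/m)^{m/5}.
$$

For $s\in S$, let $\lambda_s=A(v-s)$. Its norm is at most $\Lambda/2$, and its coordinates are at least $\Lambda/(4\sqrt m)>1$. With $\kappa_s(x)=\zeta(\|x-s\|/r)$, define

$$
f_s(x,y)=\frac A2\|x\|^2+\frac{y^2}2-A\langle v,\varphi(x)\rangle+b(y)\Big[(1-\kappa_s(x))\Lambda+\kappa_s(x)\langle\lambda_s,\varphi(x)\rangle\Big].
$$

Let $f_\varnothing$ be the same expression with $\kappa_s\equiv0$. The two functions agree outside the cylinder $Z_s=\{\|x-s\|\le2r\}$, and these cylinders are disjoint.

We have $L=O(\Lambda/r^2)=O(\Lambda^{3/2})$. Take $\nu_0=\mathcal N(0,I/A)\otimes\mathcal N(0,1)$. The last two terms of $f_s$ have total magnitude at most $3\Lambda$, so $K\le6\Lambda$.

**Step 2: tilts along the segment to $\lambda_s$.** For $\theta\in[0,1]$,

$$
f_s+\langle\theta\lambda_s,g\rangle=V_\theta(x)+y^2/2+b(y)B_\theta(x),
$$

where

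$$
V_\theta=\tfrac A2\|x\|^2-A\langle(1-\theta)v+\theta s,\varphi\rangle,
$$

$$
B_\theta=(1-\kappa_s)\big(\Lambda-\theta\langle\lambda_s,\varphi\rangle\big)+\kappa_s(1-\theta)\langle\lambda_s,\varphi\rangle .
$$

Since $\|(1-\theta)v+\theta s\|\le3\alpha$, we have $\frac A2I\preceq\nabla^2V_\theta\preceq\frac{3A}2I$. On the support of $\kappa_s$ we have $\varphi(x)=x$ and

$$
\langle\lambda_s,x\rangle\ge\langle\lambda_s,s\rangle-2r\|\lambda_s\|\ge A\alpha^2-4rA\alpha\ge0 .
$$

Thus $B_\theta\ge0$, and Lemma A.1 applies to every $\pi_{\theta\lambda_s}$.

**Step 3: the optimal multiplier is close to $\lambda_s$.** Let $q\propto e^{-V_1}$. The minimizer of $V_1$ is $s$, and $\sqrt{2m/A}\le r/2$. Concentration gives

$$
q(\|x-s\|>r)\le\omega:=e^{-Ar^2/16}=e^{-\alpha\sqrt{m\Lambda}/64}.
$$

A standard Gaussian assigns mass at least $1/7$ to $(-\infty,-1]$. Hence $\pi_{\lambda_s}(\Omega)\ge1/7$, and the $x$-marginal of $\pi_{\lambda_s}$ is at most $7q$. When $\|x-s\|\le r$ we have $B_1(x)=0$, so $y$ is conditionally standard Gaussian and $\sigma(y)$ has conditional mean zero. Consequently,

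$$
\|\nabla D(\lambda_s)\|\le7\omega .
$$

We next bound the curvature of $D$. For a unit vector $u$, integration by parts gives

$$
\mathrm{Cov}_q(\langle u,\varphi\rangle,\partial_uV_1)=q(\partial_u\langle u,\varphi\rangle)\ge1-(1+C_0)\omega\ge\tfrac12,
$$

and $\mathrm{Var}_q(\partial_uV_1)=q(\partial_u^2V_1)\le3A/2$. By Cauchy–Schwarz, $\mathrm{Var}_q\langle u,\varphi\rangle\ge1/(6A)$.

Conditionally on $\Omega$, we have $x\sim q$ and $g=\varphi(x)$. Thus $\mathrm{Var}_{\pi_{\lambda_s}}\langle u,g\rangle\ge1/(42A)$. If $\|\lambda-\lambda_s\|\le1$, then $\pi_\lambda\ge e^{-2}\pi_{\lambda_s}$, so $-\nabla^2D(\lambda)\succeq I/(320A)$. On the unit sphere around $\lambda_s$,

$$
D(\lambda)\le D(\lambda_s)+7\omega-\frac1{640A}<D(\lambda_s).
$$

The concave function $D$ therefore has a stationary point $\lambda^\star$ within distance 1 of $\lambda_s$. This point is positive, has norm at most $\Lambda$, and satisfies Assumption 3.1. Moreover, $\mu^\star(Z_s)\ge1-7e^2\omega\ge0.9$.

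By Step 2 and Remark 3.3, each $\mu=\pi_{\theta\lambda^\star}$ has Poincaré constant at most $1000e^2$. For the log-Sobolev claim, write $\mu=e^{-F}\nu_0$, where $\|F\|_\infty=O(\Lambda)$ and $\|\nabla F\|_\infty=O(\Lambda^{5/4})$. The Gaussian log-Sobolev inequality applied to $\psi e^{-F/2}$ gives

$$
\mathrm{Ent}_\mu(\psi^2)\le4\mu(\|\nabla\psi\|^2)+\big(\|\nabla F\|_\infty^2+\|F\|_\infty\big)\mu(\psi^2).
$$

Apply this to $\psi-\mu(\psi)$, and use the Poincaré inequality and Rothaus' inequality $\mathrm{Ent}_\mu(\psi^2)\le\mathrm{Ent}_\mu((\psi-\mu(\psi))^2)+2\mathrm{Var}_\mu\psi$ [1]. This proves part 1.

**Step 4: counting queries.** Suppose that an algorithm succeeds on every instance with at most $T$ expected queries. On instance $s$, its output lies in $Z_s$ with probability at least $0.4$. List its queries, followed by its output. By Markov's inequality, one of the first $10T+1$ listed points lies in $Z_s$ with probability at least $0.3$.

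Until the first such point, the run is identical to the run on $f_\varnothing$. The event therefore has the same probability under $f_\varnothing$. Summing over the disjoint cylinders gives $0.3|S|\le10T+1$.

**Step 5: all values of $m$.** If $\Lambda\ge C_1m$, then $|S|\ge\mathcal H^{1/10}$. If $C_1\le\Lambda<C_1m$, use the construction with $m'=\lfloor\Lambda/C_1\rfloor$ and pad $g$ with zeros. Then $|S|\ge C_1^{m'/5}\ge e^{c\Lambda}\ge\mathcal H^c$ for a universal $c>0$. ∎

**Proof of Theorem 4.2.** By [25], finding the satisfying assignment of every uniquely satisfiable formula in randomized polynomial time implies $\mathsf{NP}=\mathsf{RP}$. Standard solution-preserving reductions let us assume that the formula has $k$ clauses of size at most three, and that each variable occurs between one and three times.

Create a vertex for each clause and each assignment of its variables that satisfies it. Join inconsistent vertices. The resulting graph $(V,E)$ has degree bounded by a constant $\Delta$. It has no independent set larger than $k$, and exactly one of size $k$. Let $s\in\{0,1\}^V$ be the indicator of that set. It suffices to find $s$.

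**Step 1: the instance.** The spins are $x\in\{0,1\}^V$, $z\in\{0,1\}^E$ and $y\in\{0,1\}$. We may assume that their number $d$ is large. Set

$$
a=\lceil\log(8d)\rceil,\quad\delta=d^{-C_2},\quad\beta=1-2\delta,\quad B=d^3/\delta,\quad B'=(d+1)B,
$$

where $C_2$ is a large integer depending only on $\Delta$. For $e=\{i,j\}$, let

$$
q_e=x_ix_j+z_e(1-x_i-x_j).
$$

This equals 1 when $(x_i,x_j,z_e)$ is $(1,1,0)$ or $(0,0,1)$, and 0 otherwise. Writing $|\cdot|$ for Hamming weight, define

$$
f=a(|x|+|z|+y)+B'\sum_{e\in E}(q_e+yz_e)+By(k-|x|).
$$

Then $f\ge0$, and $f\ge B$ whenever $y=1$ and $(x,z)\ne(s,0)$. We impose

$$
\mathbb E[y]=\tfrac12,\qquad\mathbb E[(2x_i-1)(1-y-\beta y)]=0\quad(i\in V).
$$

To form $g$, list each constraint with both signs and divide by $m=2|V|+2$.

The uniform distribution is feasible and has full support, so a finite optimal multiplier exists. Hence, for some $\theta$ and $\theta_0$,

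$$
\log\mu^\star=-f+(1-y-\beta y)\langle\theta,x\rangle+\theta_0y+\text{const}.
$$

**Step 2: the fields point to $s$.** Consider the following feasible distribution, in which $y$ is uniform. If $y=1$, take $(x,z)=(s,0)$. If $y=0$, flip each bit of $s$ independently with probability $\delta$, and set $z_e=x_ix_j$.

Its energy is at most $ad$, and all Shannon entropies lie in $[0,d]$. Optimality thus gives $\mu^\star(f)\le(a+1)d\le d^3/2$, and so

$$
\mu^\star\big((x,z)\ne(s,0)\mid y=1\big)\le\delta .
$$

The constraints now imply that $\mu^\star(x_i\ne s_i\mid y=0)\in[\delta,2\delta]$.

When $y=0$, summing out $z_e$ contributes a factor in $[e^{-a},2]$. The log-odds of $x_i=s_i$ given $y=0$ therefore differ from $h_i:=(\theta_i-a)(2s_i-1)$ by at most $\Delta(a+1)$. Thus $h_i=\log(1/\delta)\pm O(\Delta a)$. We choose $C_2$ so that $h_i\ge(\Delta+1)a$.

**Step 3: successors.** Let $o=(s,0,0)$. To each state $\xi\ne o$ we assign a successor $\xi^+$. For $y=0$, use the first rule that applies.

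1. If $z_e\ne x_ix_j$ for some $e=\{i,j\}$, flip $z_e$.
2. Otherwise, pick $i$ with $x_i\ne s_i$, flip $x_i$, and restore $z_e=x_ix_j$ on the incident edges. If $x_i$ is being switched on, switch those $z_e$ on first. If it is being switched off, switch them off afterwards.

Both rules multiply the weight by at least $e^a\ge8d$. In rule 2, all $q_e$ remain zero, the path has at most $\Delta+1$ flips, and its states have weight at least $e^{-\Delta a}\mu^\star(\xi)$.

A state has at most $2d$ possible predecessors: $d$ by single flips and $|V|$ by rule 2. The states with $y=0$ other than $o$ therefore have total mass at most $\frac14\cdot\frac12$. It follows that $\mu^\star(o)\ge3/8$.

Since also $\mu^\star(s,0,1)\in[\frac{1-\delta}2,\frac12]$, comparing these two states gives $|\theta_0|=O(d\log(1/\delta))$. In particular, $\|\lambda^\star\|$ is polynomially bounded, and all multiplier terms are negligible compared with $B$.

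For $y=1$, use the following rules.

3. If $z=0$ and $x$ is not independent, switch off an endpoint of an edge whose endpoints are both on.
4. Otherwise, set $y=0$.

Except at $(s,0,1)$, these moves lower $f$ by at least $B$, and so multiply the weight by at least $8d$. The exceptional state has successor $o$, whose weight is at least three quarters of its own.

**Step 4: the spectral gap.** Let $\psi(o)=0$. Then

$$
\begin{aligned}
\mu^\star(\psi^2)&\le2\sum_{\xi\ne o}\mu^\star(\xi)\psi(\xi^+)^2+2\sum_{\xi\ne o}\mu^\star(\xi)\big(\psi(\xi)-\psi(\xi^+)\big)^2\\
&\le\tfrac12\mu^\star(\psi^2)+2\sum_{\xi\ne o}\mu^\star(\xi)\big(\psi(\xi)-\psi(\xi^+)\big)^2 .
\end{aligned}
$$

The Glauber Dirichlet form $\mathcal E$ gives each cube edge at least $1/(2d)$ times the smaller weight of its endpoints. Each edge lies on at most $d^{O(\Delta)}$ of our paths. Cauchy–Schwarz along the paths thus bounds the last sum by $d^{O(\Delta)}\mathcal E(\psi,\psi)$. The gap of $\mu^\star$ is at least $d^{-O(\Delta)}$.

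The same argument applies to $\pi$ with $o=(0,0,0)$, where rule 2 switches off any $x_i=1$. In that case every rule multiplies the weight by at least $e^a$.

Finally, $\mu^\star(x=s)\ge\frac38+\frac{1-\delta}2\ge\frac34$. A sampler with total variation error $1/2$ finds $s$ with probability at least $1/4$, and its answer can be verified. ∎

## B Omitted Proofs from Sections 5 and 6

Fix a stage and let $\xi_t=g(Y_t)-\mu_t(g)$. These are martingale differences with $\mathbb E\|\xi_t\|^2\le1$. Since the projection is nonexpansive, for every $u\in\mathcal B$,

$$
\|\lambda_{t+1}-u\|^2\le\|\lambda_t-u\|^2+2\gamma\langle\lambda_t-u,g(Y_t)\rangle+\gamma^2 . \tag{4}
$$

**Proof of Lemma 5.2.** By convexity of relative entropy,

$$
\Psi(\nu_k)\le\frac1n\sum_t\mathcal L(\mu_t,\lambda_t)+\max_{u\in\mathcal B}\frac1n\sum_t\langle u-\lambda_t,\mu_t(g)\rangle .
$$

Sum (4) and use $\|\lambda_1-u\|^2\le2R^2$. The maximum is then at most

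$$
\frac{R^2}{\gamma n}+\frac\gamma2+\frac Rn\Big\|\sum_t\xi_t\Big\|+\frac1n\sum_t\langle\lambda_t,\xi_t\rangle .
$$

Its expectation is at most $R^2/(\gamma n)+\gamma/2+R/\sqrt n\le\eta$. This proves (a). Part (b) follows from (1).

For (c), let $\lambda\in\mathcal B$ and $Z=e^{-D(\lambda)}\le e^R$. Then $\pi\le Ze^R\pi_\lambda$ and $Z\pi_\lambda\le e^R\pi$. By invariance, $\nu\le M\pi$ implies $\nu P_\lambda^\ell\le Me^{2R}\pi$. Induction gives $\bar\nu_k\le e^{K+2R(k-1)}\pi$, from which both claims follow. ∎

**Proof of Lemma 6.1.** Let $T$ be the first $t\le n$ with $\|\lambda_t-\lambda^\star\|>r+1$, and let $T=n+1$ if there is none.

**Step 1: before $T$, the sampler is accurate.** For $t<T$, Assumption 3.2 and Lemma 5.2(c) give $\chi^2(\mu_t\|\pi_{\lambda_t})\le n^{-2}$. This bounds the relative entropy as claimed. It also gives $\|\mu_t(g)-\nabla D(\lambda_t)\|\le1/n$. By concavity,

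$$
\langle\lambda_t-\lambda^\star,\nabla D(\lambda_t)\rangle\le D(\lambda_t)-D(\lambda^\star)\le0 .
$$

Hence $\langle\lambda_t-\lambda^\star,\mu_t(g)\rangle\le(r+1)/n$.

**Step 2: an exit requires a large fluctuation.** Let

$$
M=2\gamma\sum_{t\le n}\mathbf 1\{t<T\}\langle\lambda_t-\lambda^\star,\xi_t\rangle .
$$

If $T\le n$, summing (4) over $t<T$ with $u=\lambda^\star$ gives

$$
(r+1)^2<r^2+2\gamma(r+1)+\gamma^2n+M .
$$

Since $\gamma\le1/8$ and $\gamma^2n\le1/4$, this forces $M\ge(r+1)/2$. Given the past, each increment of $M$ has mean zero and lies in an interval of length $4\gamma(r+1)$. The Azuma–Hoeffding inequality yields

$$
\Pr(T\le n)\le\exp\big(-1/(32\gamma^2n)\big)=1/n . \qquad ∎
$$

**Proof of Lemma 6.2.** By Lemma 5.2(b), convexity, and $\Psi\ge0$,

$$
\mathcal L(\mu_{k,t},\lambda_{k,t})\le(1-p)\Psi(\nu_{k-1})+p\,\mathcal L(\nu_0,\lambda_{k,t})\le\Psi(\nu_{k-1})+p\big(K-\rho\|\lambda_{k,t}\|_1\big).
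$$

Insert this into Lemma 5.2(a) and sum over $k$. Since $\Psi(\nu_0)\le K$ and $p=1/N$,

$$
0\le\mathbb E\,\Psi(\nu_N)\le2K+N\eta-\frac{\rho}{Nn}\sum_{k,t}\mathbb E\|\lambda_{k,t}\|_1 . \qquad ∎
$$

## C Omitted Proofs from Section 7

**Proof of Theorem 7.1.** Let $r=\min\{m,\Lambda\}$. We have $\mathcal H\ge2^r$, and therefore $e^{2(r+1)}\le8\mathcal H^3$.

We claim that some $j\le\mathcal H^3$ has $u_j\in\mathcal B$ and $\|u_j-\lambda^\star\|\le r$. If $\Lambda\le m$, take $j=1$. Otherwise, take $u_j=\sqrt m\lfloor\lambda^\star/\sqrt m\rfloor$, rounding coordinatewise. Then $0\le u_j\le\lambda^\star$, $\|u_j-\lambda^\star\|\le m$, and $\|u_j/\sqrt m\|_1\le\Lambda$. Hence

$$
j\le\binom{m+\lfloor\Lambda\rfloor}{m}\le e^m\mathcal H\le\mathcal H^3 .
$$

Lemma 6.1 applies to stage $k=N-j+1$. On its event, (1) gives

$$
\mathcal L(\mu_t,\lambda_t)\le D(\lambda_t)+n^{-2}\le\mathrm{Opt}+n^{-2}
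$$

for every $t$. Off that event, Lemma 5.2(b,c) gives $\mathcal L(\mu_t,\lambda_t)\le W$. By Lemma 5.2(a),

$$
\mathbb E\,\Psi(\nu_k)\le\mathrm{Opt}+n^{-2}+W/n+\eta\le\mathrm{Opt}+2\eta .
$$

By (3) and $\Psi(\nu_0)\le K+R$, each of the $j-1$ later stages adds at most $\eta+p(K+R)$. The error bound now follows from (2).

For the last assertion, take $N=\lceil\mathcal H^3\rceil$, $n=\widetilde O(W^2+\mathcal H^6\Lambda^4/\varepsilon^2)$, and the smallest admissible $\ell$. Since $\Lambda\le\mathcal H$, the cost $N^2n\ell$ is as claimed. ∎

**Proof of Theorem 7.2.** For every $\nu$ and $\lambda\in\mathcal B$,

$$
\Psi(\nu)-\mathcal L(\nu,\lambda)=R\|[\nu(g)]_+\|-\langle\lambda,\nu(g)\rangle\ge\langle\lambda,[-\nu(g)]_+\rangle .
$$

Let $G_k$ be the average over $t$ of $\mathrm{Diss}(\bar\nu_k,\lambda_{k,t})+\langle\lambda_{k,t},[-\bar\nu_k(g)]_+\rangle$. Feasibility of $\nu_0$ gives $\Psi(\nu_0)\le K$. By Lemma 5.2,

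$$
\mathbb E\,\Psi(\nu_k)\le\mathbb E\,\Psi(\nu_{k-1})+K/N+\eta-\mathbb E\,G_k .
$$

Summing over $k$ gives $\sum_k\mathbb E\,G_k\le2K+1$, which is the first claim.

Induction in (3) gives $\mathbb E\,\Psi(\nu_k)\le K+k\eta$. Hence $R\,\mathbb E\|[\bar\nu_k(g)]_+\|\le\mathbb E\,\Psi(\bar\nu_k)\le K+1$. ∎

## D Omitted Proofs from Section 8

**Proof of Corollary 8.1.** Take $R=\Lambda$, $L'=L(1+\Lambda)$ and $h=1/(2L'd)$. By Remark 3.3 and the contraction bound of [8], Assumption 3.2 holds with $\tau=1+C_{\rm P}/h$. Theorem 7.1 bounds the number of sampler steps. By convexity, its error bound also applies to the unconditional law of one draw from $\nu_N$.

It remains to implement a step exactly, for which we use the rejection sampler of [8, 19] with an approximate minimizer. Let $U=f+\langle\lambda,g\rangle$ and $V=U+\|\cdot-y\|^2/(2h)$. The Hessian of $V$ lies between $\alpha I$ and $\beta I$, where $\alpha=(2d-1)L'$ and $\beta=(2d+1)L'$.

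Iterate $x_{j+1}=y-h\nabla U(x_j)$ from $x_0=y$. This map is a $\frac12$-contraction, and $\nabla V(x_j)=(x_j-x_{j+1})/h$. After $O(\log(2+\|\nabla U(y)\|^2/\alpha))$ queries, we obtain $\hat x$ with $\|\nabla V(\hat x)\|^2\le\alpha$. Now apply rejection sampling with the Gaussian envelope

$$
\exp\Big(-V(\hat x)-\langle\nabla V(\hat x),x-\hat x\rangle-\tfrac\alpha2\|x-\hat x\|^2\Big)\ \ge\ e^{-V(x)} .
$$

The acceptance probability is at least $(\alpha/\beta)^{d/2}e^{-1/2}\ge e^{-3/2}$.

By Lemma 5.2(c) and invariance, the input of each step has law at most $e^W\pi_\lambda$. Integration by parts gives $\pi_\lambda(\|\nabla U\|^2)\le L'd$, so $\mathbb E\|\nabla U(y)\|^2\le3e^W\alpha$. By Jensen's inequality, a step costs $O(W)$ queries in expectation. ∎

**Proof of Corollary 8.2.** Take $\nu_0$ uniform, so that $K=\max f-\min f$. The Glauber Dirichlet form is

$$
\mathcal E_\mu(\psi,\psi)=\frac1d\sum_{i=1}^d\inf_{\psi_i}\mu\big((\psi-\psi_i)^2\big),
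$$

where $\psi_i$ ranges over functions that do not depend on coordinate $i$. Likewise, $\mathrm{Var}_\mu\psi=\inf_c\mu((\psi-c)^2)$. Both expressions are monotone and homogeneous in $\mu$. By the density comparison in Remark 3.3, the gap at $\lambda$ is at least $e^{-2\|\lambda-\lambda^\star\|}/\tau$.

The Glauber kernel is reversible and positive semidefinite, so Assumption 3.2 follows. Each step uses two evaluations of $f$ and $g$, and Theorem 7.1 applies. ∎
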